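# Max-Min Neural Network Operators and the Optimal Size of Interval-Certified Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a ReLU network must be if interval bound propagation is to recover the range of a given function, within $\varepsilon$, on every box in $[0,1]^r$. Baader, Mirman and Vechev proved that such networks exist and left their size open. For Hölder functions of order $\beta\in(0,1]$, we show that the optimal size is $\varepsilon^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\frac r\beta\,\max\Big\{\frac12,\ \frac{r-1+\beta}{2r-1}\Big\}.$$
For Lipschitz functions the exponent is $r^2/(2r-1)$, against $r/2$ without certification. Certification leaves the exponent unchanged exactly when $\beta\le1/2$. The upper bound comes from multivariate max-min operators. The lower bound holds for every depth and for arbitrary real weights.

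## 1. Introduction and Preliminary

A ReLU network is a finite sequence of units. Each unit computes an affine function of the inputs and of earlier units, and may then apply $\sigma(t)=\max\{t,0\}$. The *size* of the network is the number of units plus the number of nonzero weights.

**Interval bound propagation:** Given a box $B$ of inputs, an interval is assigned to each unit in turn. If the arguments of $b+\sum_jw_jz_j$ have intervals $I_j$, the sum receives $b+\sum_jw_jI_j$. The function $\sigma$ is applied to both endpoints. The output interval of a network $N$ is denoted by $N^\#(B)$. Writing $t=\sigma(t)-\sigma(-t)$ changes no interval, so allowing hidden units without activation affects the size only by a constant factor.

This procedure is a standard tool for training and verifying robust networks [8, 13]. Put $\mathcal R=[0,1]^r$.

**Definition 1.1.** A network $N$ is an *$\varepsilon$-certified approximation* of $h\in C(\mathcal R)$ if
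$$N^\#(B)\subset\big[\min_Bh-\varepsilon,\ \max_Bh+\varepsilon\big]\qquad\text{for every box }B\subset\mathcal R .$$
Points count as boxes, so this implies $\|N-h\|_\infty\le\varepsilon$. Let $Lip(\beta)$ be the class of functions with $|h(y)-h(y')|\le\|y-y'\|_\infty^\beta$ on $\mathcal R$. Let $W_\beta(\varepsilon)$ be the least $W$ such that every $h\in Lip(\beta)$ has an $\varepsilon$-certified approximation of size at most $W$.

Baader, Mirman and Vechev [2] proved that every continuous function has certified approximations, and raised the question of the size required. They slice the range of $h$ and, in each slice, add up one bump for each suitable grid box. A direct count gives $W_\beta(\varepsilon)=O(\varepsilon^{-1-2r/\beta})$. Later, Wang, Albarghouthi, Prakriya and Jha [16] treated other activations, again by summing over grid boxes, and showed that constructing such networks is computationally hard. Further work [3, 10, 12] examined which relaxations can return exact bounds.

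Without certification, Yarotsky [19] found the optimal size to be of order $\varepsilon^{-r/(2\beta)}$. To our knowledge, the certified exponent has not been determined for any $r$ and $\beta$.

Recently, Yadav, Singh and Dai [17], extending univariate work of Aslan, studied the max-min operators
$$\mathcal L_n(h;y)=\bigvee_k\Big[h\Big(\frac kn\Big)\wedge\frac{\rho(ny-k)}{\bigvee_d\rho(ny-d)}\Big],\tag{1.1}$$
where $\rho$ is a kernel and $\vee,\wedge$ denote maximum and minimum. We take from them the idea of assembling an approximation with $\vee$ and $\wedge$. In a sum, every term passes its uncertainty to the result. In a max-min expression, one term can decide the value while the others are arbitrarily wrong. This lets us use compressed look-up tables whose intervals are useless on most boxes, because they are masked whenever they fail. We prove that, for small $\varepsilon$,
$$c\,\varepsilon^{-\gamma}\le W_\beta(\varepsilon)\le C\,\varepsilon^{-\gamma}\log^C(1/\varepsilon),\qquad \gamma=\frac r\beta\Big(\frac12\vee\frac{r-1+\beta}{2r-1}\Big),\tag{1.2}$$
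where $c,C>0$ depend only on $r$ and $\beta$.

Several of our tools are known:

- Slicing is used in [2].
- Lemma 1.4 is a version of the memorization scheme of [15], based on bit extraction [4].
- Simulating negation on an antichain goes back to Berkowitz [6].
- The dyadic decompositions come from range searching [1, 5].
- The count of sign patterns follows Goldberg and Jerrum [7].
- A related link between uncertain inputs and monotone circuits appears in [9].

Throughout Sections 1–3, $n=2^q\ge2$, and $L$ is an integer with $1\le L\le n$. We write $A\lesssim A'$ if $A\le Cq^CA'$ with $C$ depending only on $r$. We put
$$S(n,L)=n^{r/2}\vee(Ln^{r-1})^{r/(2r-1)},$$
and note that $L\le S(n,L)$.

Vectors are ordered coordinatewise, and $x_{-i}$ is $x$ with its $i$-th coordinate deleted. A *grid* is a set $\Gamma=\prod_i\{0,\dots,n_i-1\}$ with each $n_i\le n$ a power of two. Its $i$-th coordinate is written with $\log_2n_i$ binary digits. An integer function has *unit steps* if it changes by at most $1$ when one coordinate changes by $1$. An *address* is a binary word. The addresses of a family have a common length $O(q)$.

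**Definition 1.2.** A *monotone network* is built from affine maps with nonnegative weights and the activations $\sigma$ and $\sigma^*(t)=-\sigma(-t)$. A number $v$ is *resolved*, at a given input, if a designated pair of inputs or units has the values $(v,-v)$. A word is resolved if all its bits are.

The function $\kappa(t)=(t\vee0)\wedge1=1+\sigma^*(\sigma(t)-1)$ is a monotone network. For integers $t$, we have $\kappa(t+1)=\mathbf 1[t\ge0]$.

**Lemma 1.3.** The following properties hold.

($A_1$) If $B\subset B'$, each interval computed from $B$ lies in the corresponding interval computed from $B'$. If $B$ is a point, the intervals are the true values.

($A_2$) For a monotone network $M$, we have $M^\#([l,u])=[M(l),M(u)]$.

($A_3$) For every ReLU network of size $W$, some monotone network of size $O(W)$ resolves its outputs whenever its inputs are resolved.

($A_4$) Monotone networks of size $O(L)$, with values in $[0,L]$, compute $u\vee v$ and $u\wedge v$ for $u,v\in\{0,\dots,L\}$.

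($A_5$) Let $\operatorname{med}(\xi,\eta,g)=\kappa(\xi+\eta+g-1)$. For bits $\xi,\eta$ and $g\in[0,1]$, this equals $\xi$ if $\xi=\eta$, and equals $g$ otherwise.

**Proof.** ($A_1$) and ($A_2$) follow by induction on the units. For ($A_3$), carry the pair $(v,-v)$ for each unit. A term $wv$ with $w<0$ equals $|w|(-v)$, and $-\sigma(v)=\sigma^*(-v)$. For ($A_4$), put $t_c=\kappa(u-c+1)+\kappa(v-c+1)$ and use $\sum_{c=1}^L\kappa(t_c)$ and $\sum_{c=1}^L\kappa(t_c-1)$. ($A_5$) is immediate. ∎

**Lemma 1.4.** Consider $K$ records with distinct $\lambda$-bit keys and $b$-bit values. A ReLU network of size $O(\sqrt{K(\lambda+b)}+\lambda+b)$ maps each key to its value, and every other $\lambda$-bit word to zero.

**Proof.** Assume $K\ge1$. Read the keys as integers and sort them. Form consecutive groups of $g=\lceil\sqrt{K/(\lambda+b)}\rceil$ records, repeating a record to fill the last group. Let $k_j$ be the first key of group $j$, and let the integer $z_j$ list the $g(\lambda+b)$ bits of that group. For an input $k$, the number
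$$z=z_1+\sum_{j\ge2}(z_j-z_{j-1})\,\kappa(k-k_j+1)$$
encodes the only group that can contain $k$.

The leading digit of an $e$-digit integer $z$ is $\kappa(z-2^{e-1}+1)$. Removing it and repeating extracts all the bits at constant cost each. A Boolean circuit of size $O(g(\lambda+b))$ then compares $k$ with the $g$ keys and returns the matching value, if any. The total size is $O(K/g+g(\lambda+b))$. ∎

By ($A_3$), such tables are available inside a monotone network whenever the key is resolved.

## 2. Max-min networks for nondecreasing functions

This section treats families of nondecreasing functions on a grid, to which the general problem will be reduced.

**Theorem 2.1.** Let $\Gamma$ be an $r$-dimensional grid and $\mathcal A$ a set of addresses with $|\mathcal A||\Gamma|\le n^r$. For $a\in\mathcal A$, let $F_a:\Gamma\to\{0,\dots,L\}$ be nondecreasing, with unit steps and $F_a(0)=0$. Then a monotone network of size $\lesssim S(n,L)$ outputs $F_a(x)$ whenever $a\in\mathcal A$ is resolved and $x\in\Gamma$.

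The difficulty is that $x$ is not resolved, so it cannot serve as a key. The proof uses three lemmas. The first evaluates an operator of the form (1.1) with a one-sided kernel. An empty maximum is taken to be $0$.

**Lemma 2.2.** Suppose each of $K$ addresses $a$ carries a list of at most $\mu\ge1$ pairs $(p_j,c_j)\in\Gamma\times\{0,\dots,L\}$. Then a monotone network of size $\lesssim\sqrt{K\mu}+\mu$, with values in $[0,L]$, computes
$$\bigvee_j\big(c_j\wedge L\,\mathbf 1[p_j\le x]\big)$$
whenever $a$ is resolved and $x\in\Gamma$.

**Proof.** Pad and order each list so that $c_1\ge\dots\ge c_\mu\ge c_{\mu+1}=0$. Lemma 1.4, with $b=O(\mu q)$, resolves all the $p_j$ and all the differences $d_j=c_j-c_{j+1}$. Compute the bits $o_j=o_{j-1}\vee\mathbf 1[p_j\le x]$, starting from $o_0=0$. The required value is
$$\sum_jd_jo_j=\sum_j\sigma(d_j+Lo_j-L).$$
Finally apply $t\mapsto L\kappa(t/L)$. ∎

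For $P\subset\Gamma$, put $D(P;x)=\bigvee_{p\in P}\mathbf 1[p\le x]$. For a coordinate $i$ and a binary word $w$, let $P^{i,w}$ be the set of minimal elements of
$$\{p_{-i}:\ p\in P,\ p_i\text{ begins with }w\}.$$

**Lemma 2.3.** Let $(P_a)$ be a family of subsets of a grid of dimension $d\le r$. In both statements below, $a$ is resolved and $x$ is a grid point.

($B_1$) If $\sum_a|P_a|\le K$, a monotone network of size $\lesssim\sqrt K+1$, with values in $[0,1]$, computes $D(P_a;x)$.

($B_2$) Fix $i$ and $e\le\log_2n_i$. Suppose that $\sum_a\sum_{|w|=\ell}|P_a^{i,w}|\le K$ for $1\le\ell\le e$. There is a monotone network of size $\lesssim\sqrt K+1$, with an extra input $g\in[0,1]$ and values in $[0,1]$, such that for each $(a,x)$ one of two things happens.

- It *stops*: its output is $D(P_a;x)$, whatever $g$ is.
- It *passes*: its output is $g$, and the first $e$ digits of $x_i$ are resolved by units that do not depend on $g$. Moreover, for every $p\in P_a$ with $p\le x$, the coordinate $p_i$ begins with these digits.

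**Proof.** We use induction on $d$. For $d=0$, ($B_1$) asks whether $P_a$ is nonempty, and Lemma 1.4 applies. Assume ($B_1$) in dimension $d-1$.

For ($B_2$), we run a binary search with steps $\ell=1,\dots,e$. Before step $\ell$, unless the search has stopped, the following invariant holds. The word $w$ of the first $\ell-1$ digits of $x_i$ is resolved, and $p_i$ begins with $w$ for every $p\in P_a$ with $p\le x$.

Let $t$ be the integer with digits $w10\cdots0$, and compute
$$\xi_\ell=\kappa(x_i-t+1),\qquad\eta_\ell=D(P_a^{i,w0};x_{-i}).$$
The number $-t$ is available because $w$ is resolved. The bit $\eta_\ell$ is given by the induction hypothesis, with address $(a,w0)$. The bit $\xi_\ell$ is the $\ell$-th digit of $x_i$. There are three cases.

- If $\xi_\ell=\eta_\ell=1$, some $p\in P_a$ has $p_i<x_i$ and $p_{-i}\le x_{-i}$. So $D(P_a;x)=1$, and the search stops.
- If $\xi_\ell=\eta_\ell=0$, any $p\in P_a$ below $x$ would have $p_i$ beginning with $w0$, forcing $\eta_\ell=1$. So $D(P_a;x)=0$, and the search stops.
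- If $\xi_\ell\ne\eta_\ell$, the pair $(\xi_\ell,\eta_\ell-1)$ resolves the $\ell$-th digit. The invariant persists: for $\xi_\ell=1$ because $\eta_\ell=0$, and for $\xi_\ell=0$ because $p_i\le x_i$.

The output is $z_1$, where $z_{e+1}=g$ and $z_\ell=\operatorname{med}(\xi_\ell,\eta_\ell,z_{\ell+1})$. Every $z_\ell$ lies in $[0,1]$. By ($A_5$), whatever is computed after the search stops has no effect. This proves ($B_2$).

For ($B_1$), apply ($B_2$) with $i=1$ and $e=\log_2n_1$. If the network passes, the full word $w$ of $x_1$ is resolved, and $D(P_a;x)=D(P_a^{1,w};x_{-1})$. Supply this value as $g$, using the induction hypothesis. ∎

Let $s$ be a power of two. A *block* is a class of points of $\Gamma$ with the same vector $\lfloor x/s\rfloor$. Blocks are ordered by these vectors, and $Y(x)$ denotes the block containing $x$.

**Lemma 2.4.** An antichain of $\Gamma$ has at most $rs^{r-1}$ points in the union of a chain of blocks.

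**Proof.** For each block of the chain, choose a coordinate $i$ in which the next block is strictly larger. For the last block, choose any $i$. Label a point $p$ of the block by $(i,\ p_{-i}\bmod s)$.

Two points of one block with the same label differ only in coordinate $i$, so they are comparable. If two points of different blocks have the same label, the point in the later block is larger in coordinate $i$ and at least as large in the others. Hence the points of an antichain have distinct labels. ∎

**Proof of Theorem 2.1.** Put $V=n^r$. Choose a power of two $s$ within a factor $2$ of $(V/L)^{1/(2r-1)}$. It suffices to obtain size
$$\lesssim\sqrt V+\sqrt{LV/s}+Ls^{r-1}.\tag{2.1}$$
Order the coordinates so that $n_1\ge\dots\ge n_r$.

For $1\le c\le L$, let $P_{a,c}$ be the antichain of minimal points of $\{F_a\ge c\}$. We call its elements *generators*. A generator is nonzero, so unit steps give $F_a=c$ on $P_{a,c}$. Thus, for fixed $a$, these sets are disjoint, and
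$$\mathbf 1[F_a(x)\ge c]=D(P_{a,c};x),\qquad F_a(x)=\bigvee_{p\text{ generator}}\big(F_a(p)\wedge L\,\mathbf 1[p\le x]\big).\tag{2.2}$$
Each line parallel to the first axis meets $P_{a,c}$ at most once. Hence $F_a$ has at most $Ln_2\cdots n_r$ generators, and the whole family has at most $LV/n_1$.

If $n_2\cdots n_r\le s^{r-1}$, which includes the case $r=1$, then Lemma 2.2 with $\mu=|\Gamma|\wedge Ls^{r-1}$ gives (2.1). So assume that $r\ge2$ and $n_1\ge n_2>s$.

*Step 1: the local maximum, up to an offset.* Let $G_a(x)$ be the maximum in (2.2) restricted to the generators in $Y(x)$. We first compute $G_a(x)$ plus a number that depends only on $a$ and $Y(x)$.

For $0\le k\le rq$, say that a block has class $k$ for $a$ if its number of generators lies in $[2^k,2^{k+1})$. Let $T_k$ be the greatest length, over all $a$, of a chain of class-$k$ blocks. The dimensions of the grid and Lemma 2.4 give
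$$T_k\le rn_1/s,\qquad 2^kT_k\le rLs^{r-1}.\tag{2.3}$$
Sort the class-$k$ blocks by the length of the longest such chain ending in them. This splits them into antichains $\mathcal Y_{a,k,t}$, $1\le t\le T_k$. With $K_{k,t}=\sum_a|\mathcal Y_{a,k,t}|$, we have
$$\sum_t2^kK_{k,t}\le LV/n_1.\tag{2.4}$$

Fix $(k,t)$, and let $O_a$ be the set of lowest corners of the blocks in $\mathcal Y_{a,k,t}$. Using ($B_1$), compute
$$\xi=D(O_a;x),\qquad \eta=D\big(\Gamma\cap\{o+se_i:\ o\in O_a,\ 1\le i\le r\};\,x\big).$$
Here $\xi=1$ exactly when $Y(x)$ is at or above a member of $\mathcal Y_{a,k,t}$, and $\eta=1$ exactly when it is strictly above one. Thus $\xi\ne\eta$ exactly when $Y(x)\in\mathcal Y_{a,k,t}$.

In that case, the corner of $Y(x)$ is the only point of $O_a$ below $x$. For each digit position, split $O_a$ into the sets $O_a^1$ and $O_a^0$ where that digit is $1$ and $0$. The pair $(D(O_a^1;x),\,D(O_a^0;x)-1)$ then resolves that digit of the corner.

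Lemma 2.2, with address $(a,Y(x))$ and $\mu=2^{k+1}$, now gives a number $\widetilde G\in[0,L]$ that equals $G_a(x)$ whenever $\xi\ne\eta$. Put
$$Z_{k,t}=L\operatorname{med}(\xi,\eta,\widetilde G/L).$$
This costs $\lesssim\sqrt{2^kK_{k,t}}+2^k$. By the Cauchy–Schwarz inequality, (2.3) and (2.4), all the $Z_{k,t}$ together cost
$$\lesssim\sum_k\Big(\sqrt{T_kLV/n_1}+2^kT_k\Big)\lesssim\sqrt{LV/s}+Ls^{r-1}.$$

Let $H_a(Y)$ count the pairs $(k,t)$ for which $Y$ is strictly above a member of $\mathcal Y_{a,k,t}$. A block containing generators belongs to exactly one of the antichains. Therefore ($A_5$) gives
$$X:=\sum_{k,t}Z_{k,t}=L\,H_a(Y(x))+G_a(x).\tag{2.5}$$
Also $0\le X\le\Lambda:=L\sum_kT_k$, and $\Lambda$ has $O(q)$ digits.

*Step 2: removing the offset.* Fix a level $c$. For each $i$ with $n_i>s$, take the network of ($B_2$) for the family $(P_{a,c})_a$, with $e=\log_2(n_i/s)$. Connect these networks in series, each supplying the input $g$ of the preceding one. If any of them stops, the overall output is $\mathbf 1[F_a(x)\ge c]$.

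If all of them pass, then $Y(x)$ is resolved, and every point of $P_{a,c}$ below $x$ lies in $Y(x)$. Form a table whose keys are the pairs $(a,Y)$ with $Y\cap P_{a,c}\ne\emptyset$, and whose values are
$$v=\Lambda+1-c-L\,H_a(Y).$$
These are positive integers, since such a block has $H_a(Y)<\sum_kT_k$. Look up $(a,Y(x))$, and supply $g=\kappa(X+v-\Lambda)$ to the last network of the series.

- If the key is absent, then $v=0$ and $g=0$. In this case $F_a(x)<c$.
- If the key is present, (2.5) gives $g=\mathbf 1[G_a(x)\ge c]$. This equals $\mathbf 1[F_a(x)\ge c]$, because $G_a\le F_a$ and any point of $P_{a,c}$ below $x$ lies in $Y(x)$.

So the output is always $\mathbf 1[F_a(x)\ge c]$. Summing over $c$ yields $F_a(x)$. The network for $X$ is shared by all the levels.

*Step 3: the cost of Step 2.* There are at most $V/s^2$ pairs $(a,Y)$, and $F_a$ takes at most $rs$ values on a block. So the $L$ tables have at most $rV/s$ keys in total.

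For the searches, fix $i$ and $\ell$ with $2^\ell\le n_i/s$. We claim that
$$\sum_c\sum_a\sum_{|w|=\ell}|P_{a,c}^{i,w}|\le2V/s.\tag{2.6}$$
Let $z=p_{-i}\in P_{a,c}^{i,w}$, where $p\in P_{a,c}$ and $p_i$ begins with $w$. Let $t$ be the largest value of the $i$-th coordinate that begins with $w$. Write $F_a(t,\cdot)$ for the restriction of $F_a$ to $x_i=t$.

Then $z$ is minimal in $\{F_a(t,\cdot)\ge c\}$. Indeed, otherwise some $p'\in P_{a,c}$ has $p'_i\le t$ and $p'_{-i}<z$. If $p'_i$ begins with $w$, this contradicts the minimality of $z$. If it does not, then $p'_i<p_i$ and so $p'<p$, which is impossible in an antichain.

For $z\ne0$, unit steps therefore force $c=F_a(t,z)$. Thus $(a,w,z)$ determines $c$, and there are at most $|\mathcal A|2^\ell|\Gamma|/n_i\le V/s$ such terms. A term with $z=0$ comes from a generator on the $i$-th axis, and this generator determines $c$ and $w$. There are at most $|\mathcal A|n_i\le V/s$ of these, since another side of $\Gamma$ exceeds $s$. This proves (2.6).

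Consequently level $c$ costs $\lesssim\sqrt{K_c}+1$, for numbers $K_c$ with $\sum_cK_c\lesssim V/s$. By the Cauchy–Schwarz inequality, Step 2 costs $\lesssim\sqrt{LV/s}+L$, and (2.1) follows. ∎

## 3. Rate of certified approximation by max-min networks

We now drop monotonicity. The rate is expressed through the modulus of continuity
$$\omega(h,t)=\sup\{|h(y)-h(y')|:\ y,y'\in\mathcal R,\ \|y-y'\|_\infty\le t\}.$$

**Theorem 3.1.** Let $h\in C(\mathcal R)$, and let $\delta>0$ satisfy $\delta\ge\omega(h,1/(n-1))$. Put $L=1\vee\lfloor(\max h-\min h)/\delta\rfloor$. Then $h$ has a $2\delta$-certified approximation of size $\lesssim S(n,L)$.

Here $L\le n$, since $\max h-\min h\le(n-1)\delta$. The theorem rests on the following discrete statement, in which extrema are taken over grid points.

**Lemma 3.2.** Let $f:\{0,\dots,n-1\}^r\to\{0,\dots,L\}$ have unit steps. There is a network $N$ of size $\lesssim S(n,L)$ such that, for every box $B$ with corners in the grid,
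$$N^\#(B)\subset[\min_Bf,\ \max_Bf].\tag{3.1}$$

**Proof.** Given $\nu_1,\dots,\nu_j\in\{0,\dots,q\}$, a *$j$-cell* is a product of dyadic intervals of $2^{\nu_i}$ integers in the coordinates $i\le j$, and of the full range in the other coordinates. Call a function into $\{0,\dots,L\}$ *$j$-regular* if, on each $j$-cell,

- it has unit steps, and
- it is monotone in each of the first $j$ variables, in a direction that depends only on the variable.

We prove the following by downward induction on $j$. Every $j$-regular $f$ has a network of size $\lesssim S(n,L)$ that satisfies (3.1) for the boxes within a $j$-cell, and whose output interval lies in $[0,L]$ for all boxes. The lemma is the case $j=0$.

*The case $j=r$.* Extract the first $q-\nu_i$ digits of each $x_i$, as in Lemma 1.4. On a box within a cell, these digits successively receive one-point intervals, and the remainders receive their exact ranges. The digits form the address $a$ of the cell.

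Reflect the remainders where necessary to obtain local coordinates $z$ in which $f$ is nondecreasing. Then $f=f_a+F_a(z)$, where $f_a$ is the minimum on the cell and $(F_a)$ satisfies the hypotheses of Theorem 2.1. Obtain $f_a$ from Lemma 1.4 and $F_a$ from Theorem 2.1. By ($A_1$) and ($A_2$), their sum satisfies (3.1). Finish with $t\mapsto L\kappa(t/L)$.

*From $j+1$ to $j$.* Put $i=j+1$. For $1\le\nu\le q$, consider the dyadic interval of $2^\nu$ integers containing $x_i$, and let $t$ be the first point of its upper half. Put $I^+=[t,\,x_i\vee t]$ and $I^-=[x_i\wedge t,\,t]$, and define
$$U_\nu^\pm(x)=\bigvee_{u\in I^\pm}f(u,x_{-i}),\qquad E_\nu^\pm(x)=\bigwedge_{u\in I^\pm}f(u,x_{-i}).$$
Running maxima and minima are monotone in $x_i$. They also preserve unit steps and monotonicity in the earlier variables. So these four functions are $(j+1)$-regular with $\nu_i=\nu$. The function $f$ itself is $(j+1)$-regular with $\nu_i=0$.

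Let $N_0$ be the network for $f$ given by the induction hypothesis, and denote the other networks by the names of their functions. With the gates of ($A_4$), define
$$N_\nu=(U_\nu^+\vee U_\nu^-)\wedge\big((E_\nu^+\wedge E_\nu^-)\vee N_{\nu-1}\big),\qquad N=N_q.\tag{3.2}$$

Let $B$ lie within a $j$-cell, and put $m=\min_Bf$ and $M=\max_Bf$. Let $\nu^*$ be the least $\nu$ for which the side $B_i$ lies within a dyadic interval of $2^\nu$ integers. The induction hypothesis applies to $B$ at every scale $\nu\ge\nu^*$. We show that $N_\nu^\#(B)\subset[m,M]$ at these scales.

If $\nu=\nu^*=0$, this is the hypothesis on $N_0$.

If $\nu=\nu^*\ge1$, then $t\in B_i$. The four functions therefore take values in $[m,M]$ on $B$, and their intervals lie in $[m,M]$. The interval of $N_{\nu-1}$ lies in $[0,L]$. So the two arguments of the outer minimum in (3.2) have intervals in $[m,M]$ and $[m,L]$, which gives the assertion.

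If $\nu>\nu^*$, then $B_i$ lies in one half of its dyadic interval. For the corresponding sign, $U_\nu^\pm\ge f\ge E_\nu^\pm$ on $B$. Hence $U_\nu^+\vee U_\nu^-$ has its interval in $[m,L]$, and $E_\nu^+\wedge E_\nu^-$ has its interval in $[0,M]$. So (3.2) preserves the inclusion in $[m,M]$.

Each of the $r$ induction steps uses $4q+1$ networks and $4q$ gates of size $O(L)$. The total size is therefore $\lesssim S(n,L)$. ∎

**Proof of Theorem 3.1.** The function
$$f(k)=\Big\lfloor\frac{h(k/(n-1))-\min h}{\delta}\Big\rfloor$$
has unit steps and values in $\{0,\dots,L\}$. Take $N$ from Lemma 3.2 and consider the network $y\mapsto\min h+\delta N((n-1)y)$.

For a box $B\subset\mathcal R$, let $B'$ be the smallest box with integer corners containing $(n-1)B$. Every grid point of $B'$ is within distance $1$ of $(n-1)B$ in the maximum norm. By ($A_1$) and (3.1), the output interval on $B$ lies in $[\min_Bh-2\delta,\ \max_Bh+\delta]$. ∎

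**Corollary 3.3.** The upper bound in (1.2) holds.

**Proof.** Take the least power of two $n$ with $\delta:=(n-1)^{-\beta}\le\varepsilon/2$. Then $n=O(\varepsilon^{-1/\beta})$ and $L\le n^\beta$, so $S(n,L)\le n^{\beta\gamma}=O(\varepsilon^{-\gamma})$. ∎

## 4. Optimality of the rate of approximation

We next show that no choice of depth or weights improves the exponent. In this section, constants depend on $r$ and $\beta$, and $n$ need not be a power of two.

**Theorem 4.1.** For all sufficiently small $\varepsilon$, we have $W_\beta(\varepsilon)\ge c\,\varepsilon^{-\gamma}$.

The *type* of a network consists of its graph, the signs of its weights, and the set of units that apply $\sigma$. There are at most $2^{CW\log(W+1)}$ types of size at most $W$.

When $\sigma$ is applied to an interval $[l,u]$, we say that two *tests* are made, namely $u>0$ and $l<0$. By ($A_1$), a test that is true on a box is true on every larger box.

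**Lemma 4.2.** Fix a type of size at most $W$, and at most $n^r$ boxes, each with a threshold. For each box, prescribe the outcomes of all but at most $t$ tests. Compare the upper endpoint of the output on each box with its threshold. The networks of this type that obey the prescriptions produce at most $2^{CW(t+\log(nW))}$ patterns of comparisons.

**Proof.** We use Warren's bound in the form given in [7]: if $M\ge p$, then $M$ polynomials of degree at most $d$ in $p$ real variables have at most $(8edM/p)^p$ sign vectors in $\{-,0,+\}^M$.

Once a box and the outcomes of all its tests are fixed, every endpoint is a polynomial of degree at most $W$ in the at most $W$ weights and biases. For each box and each assignment of its free tests, list the polynomials that are tested, together with the upper output endpoint minus the threshold. This gives at most $n^r2^t(2W+1)$ polynomials.

Their signs determine the true outcomes, unit by unit, and hence determine the comparisons. Apply Warren's bound with $p=d=W$, padding the list if necessary. ∎

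**Proof of Theorem 4.1.** Put $W=W_\beta(\varepsilon)$, $n=\lfloor(5r\varepsilon)^{-1/\beta}\rfloor$ and $\theta=1/(2rn^\beta)$. Then $\theta>2\varepsilon$.

*The bound $c\,\varepsilon^{-r/(2\beta)}$.* This is the classical bound (compare [18, 19]). Take any $\tau:\{0,\dots,n-1\}^r\to\{0,1\}$, extend it by zero to $\mathbb Z^r$, and interpolate multilinearly. Over a distance $d$, the interpolant changes by at most $1\wedge rd\le rd^\beta$. Thus $\theta\tau(ny)$ belongs to $Lip(\beta)$.

An $\varepsilon$-approximation of this function reveals $\tau$ on the point boxes $\{k/n\}$, with threshold $\theta/2$. Counting types and applying Lemma 4.2 with $t=2W$ gives $n^r\le CW(W+\log(nW))$. Hence $W\ge cn^{r/2}$.

It remains to prove the bound with the second exponent for $\beta\ge1/2$.

*The case $r=1$.* Along the boxes $[0,y]$, each test changes its outcome at most once. So the upper output endpoint is a continuous piecewise affine function of $y$ with at most $2W$ breakpoints.

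Let $h$ have slopes $1$ and $0$ alternately, on intervals of length $5\varepsilon$. Then $h\in Lip(\beta)$ is nondecreasing, and the upper endpoint must be within $\varepsilon$ of $h(y)$. At the middle of each period, $h$ differs from its chord by $5\varepsilon/2>2\varepsilon$. Each period therefore has a breakpoint in its interior, and $2W\ge\lfloor1/(10\varepsilon)\rfloor$.

*The case $r\ge2$.* Put
$$\Delta=\lceil n^{1-\beta}\rceil,\qquad m=\Big\lfloor\tfrac12n^{\frac{r-1+\beta}{2r-1}}\Big\rfloor,\qquad s=\Delta\Big\lfloor\frac n{m\Delta}\Big\rfloor .$$
Since $\beta\ge1/2$, we have $m\le n^\beta/2$. Hence $m\Delta\le n$ and $n/2\le ms\le n$. Write $|k|=\sum_ik_i$, and let
$$\Pi=\{k\in\{0,\dots,ms-1\}^r:\ \Delta\text{ divides }|k|\}.$$
Each of the $m^r$ cubes $sj+\{0,\dots,s-1\}^r$, where $j\in\{0,\dots,m-1\}^r$, contains exactly $s^r/\Delta$ points of $\Pi$. In particular, $|\Pi|\ge cn^{r-1+\beta}\ge cm^{2r-1}$.

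For $\tau:\Pi\to\{0,1\}$, extended by zero, let $f_\tau$ be the multilinear interpolant of
$$f_\tau(k)=\lceil|k|/\Delta\rceil+\tau(k).$$
If $k<k'$, then $f_\tau(k)\le\lfloor|k|/\Delta\rfloor+1\le f_\tau(k')$. So $f_\tau$ is nondecreasing. Also $0\le f_\tau(x)-|x|/\Delta\le1$. Over a distance $d\le n$, therefore, $f_\tau$ changes by at most
$$2rd\wedge(1+rd/\Delta)\le2rd^\beta.$$
Thus $h_\tau(y)=\theta f_\tau(ny)$ belongs to $Lip(\beta)$.

Choose an $\varepsilon$-certified approximation of each $h_\tau$ of size at most $W$. On the box $B_k=[0,k/n]$, its upper output endpoint is within $\varepsilon$ of $h_\tau(k/n)$. For $k\in\Pi$, comparison with $\theta(|k|/\Delta+1/2)$ therefore reveals $\tau(k)$.

Define the *record* of a network to be the outcomes of all its tests on the boxes $B_{sj}$, $j\in\{0,\dots,m\}^r$. Each test is true on an upward closed set of indices $j$. Such a set is described by one lattice path in each of $(m+1)^{r-2}$ parallel planes, so there are at most $4^{(m+1)^{r-1}}$ such sets. Hence a type has at most $2^{CWm^{r-1}}$ records.

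Say that a test *crosses* the cube with index $j$ if its outcomes on $B_{sj}$ and $B_{s(j+\mathbf 1)}$ differ, where $\mathbf 1=(1,\dots,1)$. If it does not, the record gives its outcome on $B_k$ for every $k$ in that cube.

A test crosses at most one cube on each diagonal $j+\mathbb Z\mathbf 1$, and there are at most $rm^{r-1}$ diagonals. There are at most $2W$ tests. Consequently, at least half of the cubes are crossed by at most $4rW/m$ tests. Call these cubes *good*. They are determined by the record.

Given the type and the record, Lemma 4.2 with $t=4rW/m$ bounds the number of restrictions of $\tau$ to the good cubes. On the other cubes there are at most $2^{|\Pi|/2}$ possibilities. All $2^{|\Pi|}$ functions $\tau$ occur, so
$$cm^{2r-1}\le\frac{|\Pi|}2\le C\Big(Wm^{r-1}+\frac{W^2}m+W\log(nW)\Big).\tag{4.1}$$
Suppose that $W\le m^r$. Since $r\ge2$, we then have $\log(nW)\le Cm^{r-1}$, and the right side of (4.1) is at most $C'Wm^{r-1}$. In every case, therefore, $W\ge c'm^r\ge c''\varepsilon^{-\gamma}$. ∎

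The same arguments settle the size question for networks that are monotone by construction. Interpolation on a grid, as in [11, 14], spends at least one unit per grid point, that is, order $\varepsilon^{-r/\beta}$ in total.

**Corollary 4.3.** Let $1/2\le\beta\le1$. The least size with which monotone networks approximate every nondecreasing $h\in Lip(\beta)$ uniformly within $\varepsilon$ also satisfies the bounds in (1.2).

**Proof.** For nondecreasing $h$, the function $f$ in the proof of Theorem 3.1 is nondecreasing and $f(0)=0$. So Theorem 2.1, with a single address, can replace Lemma 3.2, and the resulting network is monotone.

Conversely, by ($A_2$), a monotone network within $\varepsilon$ of such an $h$ is $\varepsilon$-certified. The functions used for $\beta\ge1/2$ in the proof of Theorem 4.1 are nondecreasing. ∎

## 5. Numerical Examples

Table 1 lists the exponent of $1/\varepsilon$ in the network size for several values of $r$ and $\beta$.

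**Table 1.** Exponents with and without certification.

| $r$ | $\beta$ | Uncertified, optimal [19] | Certified, optimal (1.2) | Certified, counted from [2] |
|---|---|---|---|---|
| 1 | 1 | 1/2 | 1 | 3 |
| 2 | 1 | 1 | 4/3 | 5 |
| 3 | 1 | 3/2 | 9/5 | 7 |
| 2 | 3/4 | 4/3 | 14/9 | 19/3 |
| 2 | 1/2 | 2 | 2 | 9 |

For Lipschitz functions, certification raises the exponent by $r/(4r-2)$, which decreases to $1/4$ as the dimension grows.

For an individual smooth function, the relative cost can be much larger. Consider the test function $h(y_1,y_2)=(y_1^2+y_2^2)/2$ of [17]. Uncertified networks of size $O(\log(1/\varepsilon))$ approximate it within $\varepsilon$ [18].

On the boxes $[0,t]^2$, however, the upper endpoint of a certified network of size $W$ has at most $2W+1$ affine pieces, and it must follow $t^2$. An affine function misses $t^2$ by at least $\ell^2/8$ somewhere on an interval of length $\ell$. Hence $2W+1\ge(8\varepsilon)^{-1/2}$. This order is attained by interpolating each square piecewise linearly, which gives a monotone network.

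## Conclusion

We have found the optimal exponent for interval-certified approximation of Hölder functions, in every dimension and for every order $\beta\in(0,1]$. Max-min operators allow a certified network to use compressed tables, because they mask each table on the boxes where it fails. The remaining cost for $\beta>1/2$ is unavoidable, because each test changes its outcome only once along an increasing family of boxes.

The upper and lower bounds still differ by a power of $\log(1/\varepsilon)$. Our networks use skip connections and, like the optimal uncertified networks of [19], are deep and have weights with many digits. The upper bound applies to every verifier at least as precise as interval propagation. The lower bound is proved only for interval propagation, and we leave open whether tighter relaxations admit a smaller exponent.
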